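# Paths to Stability in Local Swap Schelling Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swap Schelling Games model residential segregation by agents of $k$ types who occupy the vertices of a graph and trade places to increase their share of same-type neighbors. In the local variant of Bilò, Bilò, Lenzner and Molitor, only adjacent agents may trade. Locality guarantees equilibria on trees, but the known construction needs a planner who places every agent. We ask whether the agents can reach an equilibrium by themselves, and find that unequal degrees are an obstacle only on cycles.

If every edge that lies on a cycle joins vertices whose degrees differ by at most one, then for every $k$ and every initial placement some sequence of profitable local swaps ends in a local swap equilibrium. The constant one is optimal: on a graph with 30 vertices of degrees 9 and 11, there is a two-type placement from which exactly one profitable local swap is available at every step, forever. On trees, local swaps can cycle already for two types, but they converge if a deepest available swap is always chosen. On a tree with $n$ vertices and maximum degree $\Delta$, an equilibrium can be reached with $O(n\min\{n,\Delta^2\})$ swaps. For seven types, this is tight on a family with $\Delta=\Theta(n^{1/3})$.

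## 1 Introduction

Schelling [12] explained residential segregation as the outcome of a process. Residents start from some placement and keep relocating towards neighbors of their own type. Game-theoretic versions of his model [1, 6, 7] describe the end of this process as an equilibrium. Such an equilibrium is a meaningful prediction only if the residents can get there.

For games in which agents relocate by swapping, the known convergence guarantees rest on the number of edges between agents of the same type. This number is a potential when all degrees are nearly equal. On irregular graphs the argument breaks down, and even trees may have no equilibrium [1]. Bilò, Bilò, Lenzner and Molitor [4] showed that equilibria on trees are restored if only neighbors may swap. Their proof fills an empty tree from the leaves upwards, so it says nothing about a population that is already in place.

This paper asks *on which graphs profitable swaps between neighbors can lead from every placement to an equilibrium*. We show that degree differences across bridges, however large, never prevent this, while a difference of two on cycles already can. No potential function on placements can prove the positive result, because badly ordered swaps may continue forever even on a tree.

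### 1.1 Model, Definitions and Notation

We use the model of [1, 4]. Let $G$ be a connected simple graph with $n\ge2$ vertices. We write $\delta_v$ for the degree of $v$ and $\Delta$ for the maximum degree. The graph is *almost regular* if its degrees differ by at most one, and *2-almost regular* if its largest and smallest degrees differ by two. A *bridge* is an edge that lies on no cycle. The *cycle gap* of $G$ is
$$\gamma(G)=\max\{|\delta_x-\delta_y| : \text{the edge } xy \text{ lies on a cycle}\},$$
with $\gamma(G)=0$ for trees.

There are $n$ agents, each having one of $k$ types, which we call colors. A *placement* puts one agent on each vertex, and the color of a vertex is that of its agent. The *utility* of the agent on $v$ is the number of neighbors of $v$ with her color, divided by $\delta_v$.

In the *local $k$-SSG*, the agents on the endpoints of an edge may exchange their vertices. All swaps in this paper are of this kind, and we say that the swap *touches* the two endpoints. It is *profitable* if both agents strictly gain, which requires that their colors differ. A profitable swap never touches a leaf, since the agent moving there would get utility $0$. A placement without a profitable swap is a *local swap equilibrium (LSE)*.

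The game has the *finite improvement property (FIP)* if all sequences of profitable swaps are finite. It is *weakly acyclic* if from every placement some sequence of profitable swaps ends in an LSE.

For $k=2$ the colors are orange and blue. Let $\omega(v)$ count the orange vertices among $v$ and its neighbors. A swap on $xy$ changes neither $\omega(x)$ nor $\omega(y)$. Hence, if $x$ is orange and $y$ is blue, it is profitable exactly when
$$\frac{\omega(x)-1}{\delta_x}<\frac{\omega(y)-1}{\delta_y}\qquad\text{and}\qquad\frac{\omega(x)}{\delta_x}<\frac{\omega(y)}{\delta_y}.\tag{1}$$

### 1.2 Related Work

Chauhan et al. [6] and Echzell et al. [7] studied swaps between arbitrary pairs of agents with a tolerance threshold. They proved convergence on regular graphs, and [7] shows that it can fail on general graphs. Agarwal et al. [1] gave a tree without an equilibrium for unrestricted swaps. Deciding existence in that setting is NP-hard [1, 9].

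The closest work is [4], which introduced the local game. It proves the FIP on almost regular graphs, on certain 2-almost regular graphs with $\Delta\le4$ including 4-grids, and, for two types, on 8-grids. It also constructs an LSE on every tree. Its authors ask whether the local game always has the FIP, and report simulations that point in this direction.

Adjacent swaps with individual preferences were studied by Aziz et al. [3], whose dynamics may fail to converge on a cycle. Bullinger and Suksompong [5] give a topological distance game on a 6-cycle whose stable assignments cannot be reached from some start. Both examples use preferences over individual agents, which are not available here.

Weak acyclicity goes back to Young [13] and Milchtaich [10]. Our question is analogous to the one that Roth and Vande Vate [11] answered for stable marriage, and that Apt et al. [2] study for coordination games on directed graphs.

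### 1.3 Our Contribution

Our main result is that the local $k$-SSG is weakly acyclic whenever $\gamma(G)\le1$. This class contains trees, almost regular graphs and nearest-neighbor grids of any dimension. It also contains mixtures, such as a regular graph in which each vertex is joined by an edge to at most one arbitrary tree. To our knowledge, even the existence of an LSE for all $k$ is new for this class. Table 1 gives an overview.

| graph class | LSE existence | weak acyclicity | FIP |
|---|---|---|---|
| almost regular | ✓ [4] | ✓ [4] | ✓ [4] |
| trees | ✓ [4] | ✓ (Thm. 2.4) | ×, $k=2$ (Thm. 3.1) |
| cycle gap at most 1 | ✓ (Thm. 2.4) | ✓ (Thm. 2.4) | ×, $k=2$ (Thm. 3.1) |
| 2-almost regular | | ×, $k=2$ (Thm. 2.6) | ×, $k=2$ (Thm. 2.6) |
| exactly one cycle | | ×, $k=3$ (Thm. 2.7) | ×, $k=3$ (Thm. 2.7) |

*Table 1: Results for the local $k$-SSG. A ✓ holds for every $k$. A × marks a counterexample with the given number of types.*

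For trees we also give a simple scheduling rule that always converges (Theorem 3.2). We show that no agent needs to move more than $\min\{n-2,\binom\Delta2\}$ times (Theorem 3.3), and that with seven types $\Omega(n\Delta^2)$ swaps can be unavoidable when $\Delta=\Theta(n^{1/3})$ (Theorem 3.4). The upper bound concerns the length of a sequence. We do not give a polynomial-time algorithm for finding it.

## 2 Equilibrium Existence and Dynamics

### 2.1 Cycle Gap at Most One

An agent may move next to a neighbor of her color and then be abandoned by that neighbor. We will order the swaps so that, across bridges, nobody is abandoned by a neighbor on whom her move relied. The following bookkeeping records this reliance.

A *claim* is an ordered pair $(x,y)$ such that $xy$ is a monochromatic bridge. It *starts* at $x$, and $y$ is *claimed*. A *state* is a placement together with a set of claims. The *credited utility* of the agent on $x$ is computed like her utility, except that a neighbor $y$ across a bridge counts only if $(x,y)$ is a claim.

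An *admissible step* consists of three actions:

1. Swap the agents on a bichromatic edge $xy$, where neither $x$ nor $y$ is claimed.
2. Delete the claims starting at $x$ or $y$.
3. Add some claims starting at $x$ or $y$, such that each of the two agents has a credited utility strictly greater than her true utility before the swap.

The swap in an admissible step is profitable. A sequence of admissible steps is called *admissible*.

Deleting all bridges splits $G$ into components, which we call *districts*. The bridges join the districts in a tree. Our first lemma extends the edge count of [7] and [4, Lemma 2.2] by giving each district its own weight.

**Lemma 2.1.** *If $\gamma(G)\le1$, then every admissible sequence is finite.*

**Proof.** Since the districts form a tree, we can choose weights $\lambda_v>0$ that are constant on each district and satisfy $\lambda_x\delta_x=\lambda_y\delta_y$ for every bridge $xy$. Let $W$ be the sum of $\lambda_x$ over all monochromatic non-bridge edges $xy$ and all claims $(x,y)$.

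Consider an admissible step on $xy$. For $z\in\{x,y\}$, let $a_z/\delta_z$ be the utility of the agent on $z$ before the step. Let $b_z/\delta_z$ be the credited utility of the new agent on $z$ after it. Then
$$\frac{b_y}{\delta_y}>\frac{a_x}{\delta_x},\qquad \frac{b_x}{\delta_x}>\frac{a_y}{\delta_y},\tag{2}$$
and $W$ grows by at least $\lambda_x(b_x-a_x)+\lambda_y(b_y-a_y)$.

If $xy$ is a bridge, this expression equals
$$\lambda_x\delta_x\left(\frac{b_x-a_x}{\delta_x}+\frac{b_y-a_y}{\delta_y}\right),$$
which is positive by (2).

Otherwise $\lambda_x=\lambda_y$, and we may assume $\delta_x\le\delta_y\le\delta_x+1$. Now (2) gives $b_y>a_x$ and $b_x>a_y-a_y/\delta_y\ge a_y-1$. By integrality, $b_x+b_y>a_x+a_y$.

Thus $W$ strictly increases in both cases, and there are finitely many states. ∎

Lemma 2.1 does not yet give an equilibrium. An admissible sequence can get stuck in a state where all profitable swaps touch claimed vertices. To avoid this, we look ahead before making a claim.

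Root the tree of districts. For a bridge $e$, let $e^+$ be its endpoint on the side of the root and $e^-$ its other endpoint. Let $G_e$ be the component of $G-e$ containing $e^-$. A sequence is *in* a subgraph $H$ if all its swaps use edges of $H$. We call $H$ *stable* if none of its edges admits a profitable swap. Here utilities are measured in $G$ and claims are ignored.

The stability of $G_e$ depends only on the colors in $G_e$ and the color of $e^+$. A step in $G_e$ that does not touch $e^-$ neither depends on nor changes any color or claim outside $G_e$.

**Lemma 2.2.** *If $G_e$ is stable and $e^+$ receives the color of $e^-$, then $G_e$ remains stable.*

**Proof.** Only two kinds of utility in $G_e$ are affected. The utility of the agent on $e^-$ does not decrease. The utility that an agent of another color would get on $e^-$ does not increase. ∎

A claim $(e^+,e^-)$ is called *downward*. It is *justified* if some admissible sequence in $G_e$ makes $G_e$ stable without touching $e^-$. A state is *sound on $H$* if all claims on edges of $H$ are downward and justified. Finally, a sequence *respects* a vertex $z$ if it does not touch $z$, and every neighbor of $z$ that it touches ends with the color of $z$.

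The next lemma splits a stabilizing sequence into a part $\alpha$ that is safe to perform and a part $\beta$ that may have to be discarded. This resembles rollback in optimistic simulation [8].

**Lemma 2.3.** *Let $\gamma(G)\le1$. Let $H=G$, or let $H=G_e$ for a bridge $e$ that carries no claim. From any state that is sound on $H$, there is an admissible sequence $\alpha\beta$ in $H$ after which $H$ is stable. If $H=G_e$, it can be chosen such that*

*(a) after $\alpha$, the state is sound on $H$ and $e$ carries no claim;*

*(b) after $\alpha\beta$ the vertex $e^-$ has the color of $e^+$, or $\beta$ respects $e^-$.*

**Proof.** We use induction on the number of districts in $H$. Let $D$ be the top district of $H$, and let $F$ be the possibly empty set of bridges $f$ with $f^+\in D$. We build the sequence in rounds, each starting in a state that is sound on $H$. If $H=G_e$, the only claim that can appear on $e$ is $(e^-,e^+)$.

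*Looking ahead.* If $f\in F$ carries a claim, let $\alpha_f$ be empty and let $\beta_f$ be a sequence that justifies the claim. For every other $f\in F$, obtain $\alpha_f$ and $\beta_f$ by applying the induction hypothesis to $G_f$. None of these sequences touches $D$, so sequences for different bridges do not interfere.

Perform all the $\alpha_f$ and call the resulting state $C$. By (a), it is sound on $H$. Let $\beta^*$ be the concatenation of the $\beta_f$, and let $Z$ be the state that $\beta^*$ would produce from $C$. We do not perform $\beta^*$ yet. We have three facts:

- Every $G_f$ with $f\in F$ is stable in $Z$.
- The sequence $\beta^*$ respects every vertex of $D$, because each $f^-$ is untouched or ends with the color of $f^+$.
- If $f\in F$ is bichromatic in $Z$, then $f$ carries no claim in $C$, and $\beta^*$ respects $f^-$ by (b).

If $H$ is stable in $Z$, the rounds end. Otherwise, some edge $xy$ of $H$ admits a profitable swap in $Z$. By the three facts, this edge lies in $D$ or in $F$, and $\beta^*$ respects both $x$ and $y$. We discard $\beta^*$ and perform this swap in $C$ instead.

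*The swap gives an admissible step.* In $C$, all claims on edges of $H$ are downward, and $xy$ carries none. Hence neither $x$ nor $y$ is claimed.

For $z\in\{x,y\}$, let $A_z$ be the set of neighbors of $z$ outside $\{x,y\}$ that in $Z$ have the color of the agent moving to $z$. This is not the present color of $z$. As $\beta^*$ respects $z$, it does not touch $A_z$, so these vertices have the same color in $C$. We add the claim $(z,z')$ for every $z'\in A_z$ such that $zz'$ is a bridge.

The agent moving to $z$ now has credited utility at least $|A_z|/\delta_z$. This is what she would get by swapping in $Z$, so it exceeds her utility in $Z$. Her utility in $Z$ is at least her utility in $C$, because $\beta^*$ respects her old vertex. So the step is admissible.

*The new state is sound on $H$.* Let $g$ be a bridge of $H$ whose claim survives from $C$. Then $G_g$ contains neither $x$ nor $y$, and the claim remains justified.

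A new claim on a bridge $g$ of $H$ starts at some $z\in\{x,y\}$. The only bridge that can lead upwards from $z$ is $e$ or $xy$, so $g^+=z$ and the claim is downward. Since $g^-\in A_z$, the sequence $\beta^*$ does not touch $g^-$. Therefore the steps of $\beta^*$ that lie in $G_g$ are still admissible from the new state, and they produce the coloring that $G_g$ has in $Z$. In $Z$ the graph $G_g$ is stable. By Lemma 2.2, it is also stable with the new color of $g^+$. So the claim is justified, and the next round can start.

*Conclusion.* Each round except the last performs at least one admissible step. By Lemma 2.1, there is a last round. All performed steps, followed by the last $\beta^*$, form an admissible sequence that makes $H$ stable.

It remains to split this sequence when $H=G_e$. If $e$ carries no claim in the last state $C$, take $\beta=\beta^*$. Then (a) holds, and $\beta$ respects $e^-\in D$.

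Otherwise, let $\beta$ begin with the last step that touched $e^-$. This step gave $e^-$ the color of $e^+$, so (b) holds. It was performed in the state $C$ of some round. That state is sound on $H$, and in it $e$ is bichromatic and hence carries no claim. This proves (a). ∎

A state without claims is sound on $G$. Applying Lemma 2.3 with $H=G$ therefore gives our main result.

**Theorem 2.4.** *For every $k\ge2$, every local $k$-SSG on a graph with $\gamma(G)\le1$ is weakly acyclic. In particular, it has an LSE.*

The agents need no coordination to benefit from this.

**Corollary 2.5.** *Let $\gamma(G)\le1$. If in each step a profitable swap is chosen uniformly at random, then an LSE is reached with probability one.*

**Proof.** The process is a finite Markov chain in which an absorbing state can be reached from every state. ∎

### 2.2 Larger Cycle Gaps

The bound on the cycle gap cannot be raised, even if all degrees in the graph are within two of each other.

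**Theorem 2.6.** *There is a local 2-SSG with 15 agents of each color, on a graph with degrees 9 and 11, that has an LSE but is not weakly acyclic. From one of its placements, exactly one profitable swap is available at every step.*

**Proof.** Take vertices $u_j,v_j$ for $j\in\mathbb Z_{15}$, with edges
$$u_ju_{j+i}\ \ (i=1,2),\qquad v_jv_{j+i}\ \ (i=1,2,3),\qquad u_jv_{j+i}\ \ (i=0,1,2,3,8).$$
Each $u_j$ has degree 9 and each $v_j$ has degree 11. Coloring all $u_j$ orange and all $v_j$ blue gives an LSE, since a swap would take an orange agent from $4/9$ to $4/11$.

Now let $u_8,\dots,u_{14}$ and $v_0,\dots,v_7$ be orange, and let the other vertices be blue. The values of $h(x)=\omega(x)-(\delta_x+1)/2$ are as follows, with orange vertices in bold.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
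| $h(u_j)$ | 1 | 0 | −1 | −1 | −1 | −2 | −2 | −1 | **−1** | **0** | **1** | **1** | **2** | **2** | **2** |
| $h(v_j)$ | **1** | **2** | **2** | **2** | **2** | **1** | **0** | **−1** | −2 | −2 | −2 | −2 | −1 | 0 | 1 |

By (1), a swap of an orange $x$ with a blue $y$ is profitable exactly when
$$\frac{2h(x)+s}{\delta_x}<\frac{2h(y)+s}{\delta_y}\qquad\text{for both } s=1 \text{ and } s=-1.$$
The numerators are odd and lie in $[-5,5]$. In this range a larger numerator gives a larger fraction, whether the denominators are 9 or 11. So $h(x)\le h(y)$ is necessary.

The adjacent pairs $(x,y)$ with $x$ orange, $y$ blue and $h(x)\le h(y)$ are
$$(u_8,u_7),\quad(v_0,v_{14}),\quad(u_{11},v_{14}),\quad(v_7,u_4),\quad(v_7,u_7),\quad(v_0,u_0).$$
All of them have $h(x)=h(y)=\pm1$. For the value $1$ the swap is profitable exactly when $\delta_y<\delta_x$, and for $-1$ exactly when $\delta_y>\delta_x$. Only $(v_0,u_0)$ qualifies. It takes the orange agent from $6/11$ to $5/9$ and the blue agent from $3/9$ to $4/11$.

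After this swap, the blue vertices are $u_1,\dots,u_7$ and $v_8,\dots,v_{14},v_0$. Adding 7 to all indices and exchanging the two colors restores the initial coloring. Hence the argument repeats forever. ∎

With three types, a single cycle is enough. The construction imitates a ring of three inverters.

**Theorem 2.7.** *There is a local 3-SSG on a graph with exactly one cycle that is not weakly acyclic.*

**Proof.** Take the cycle $u_0v_0u_1v_1u_2v_2$. Attach $i$ orange and $i$ blue leaves to $u_i$, and $3i+1$ orange and $3i+1$ blue leaves to $v_i$. Add green leaves until $\delta_{u_i}=6$ and $\delta_{v_i}=18$.

Consider any placement with these leaf colors in which each pair $\{u_i,v_i\}$ holds one orange and one blue agent. In units of $1/18$, the utility on $u_i$ is $3i$ or $3i+3$, and the utility on $v_i$ is $3i+1$ or $3i+2$.

In a swap between pairs $i<j$, the agent from pair $j$ has at least $3j$ and would get at most $3i+3$. So profitable swaps stay inside the pairs and lead to placements of the same form.

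There is an index $i\in\mathbb Z_3$ for which $u_i$ and $v_{i-1}$ differ in color, as otherwise $u_0,u_1,u_2$ would have pairwise different colors. The swap on $u_iv_i$ takes one agent from $3i$ to at least $3i+1$, and the other from at most $3i+2$ to $3i+3$. Thus no placement of this form is an LSE. ∎

## 3 Dynamics on Trees

### 3.1 Convergence

We first show that weak acyclicity in Theorem 2.4 cannot be strengthened to the FIP. Our tree has four arms. Each arm can change the color of its top vertex nine times back and forth before it is exhausted, and three arms together can reset the fourth.

**Theorem 3.1.** *There is a local 2-SSG on a tree that does not have the FIP.*

**Proof.** The tree has a center $z$ of degree 5. One neighbor of $z$ is a vertex $s$ of degree 3, with one orange and one blue leaf. The other four neighbors are the *hubs* of four identical arms. A hub $w$ has degree 200. Apart from $z$, its neighbors are:

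- 80 orange leaves and 78 blue leaves.
- Ten *slots* $y_0,\dots,y_9$ of degree 200. Slot $y_j$ has 199 leaves, of which $83+3j$ are orange.
- 31 *followers* of degree 2. The second neighbor of a follower has degree 3, with one orange and one blue leaf. Its color will always be opposite to that of the follower.

For a given arm, let $F$ be the number of orange followers, and let $t$ be the number of orange vertices among the hub and the slots. We will always have $t\le2$. Then
$$\omega(w)=80+F+t+\varepsilon,$$
where $\varepsilon=1$ if $z$ is orange and $\varepsilon=0$ otherwise. We write $x\to y$ for a swap that moves an orange agent from $x$ to a blue vertex $y$. Three kinds of profitable swaps will be used.

(i) A follower whose color differs from that of its hub can swap with its second neighbor. The utilities change from $0$ to $1/3$ and from $1/3$ to $1/2$. So we can raise $F$ while the hub is orange, and lower $F$ while it is blue.

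(ii) If $w$ and $y_j$ differ in color, then $\omega(y_j)=84+3j$. By (1), $w\to y_j$ is profitable if $\omega(w)<84+3j$, and $y_j\to w$ is profitable if $\omega(w)>84+3j$.

(iii) Suppose that three hubs have the same color. Let $x$ be the fourth hub or $s$, and let $x$ and $z$ differ in color. Then $81\le\omega(x)\le114$ if $x$ is a hub, and $\omega(x)=2$ if $x=s$. In both cases
$$\frac15<\frac{\omega(x)-1}{\delta_x}<\frac35,\qquad \frac25<\frac{\omega(x)}{\delta_x}<\frac45.$$
If the three hubs are orange, then $\omega(z)\ge4$, so $x\to z$ is profitable for an orange $x$. If they are blue, then $\omega(z)\le2$, so $z\to x$ is profitable for a blue $x$.

An arm is in *phase $j$* if its hub and $y_j$ are orange, its other slots are blue, and $F=3j$. An arm in phase $j-1\le8$ can perform a *pulse* as follows. Raise $F$ to $3j$, so that $\omega(w)\in\{82+3j,83+3j\}$. Perform $w\to y_j$, which turns the hub blue. At any later time perform $y_{j-1}\to w$, which turns it orange again. By (ii), both swaps are profitable whatever the color of $z$ is. The arm is then in phase $j$.

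Start with $z$ and $s$ blue and with the arms in phases $(9,6,3,0)$. Let the last three arms perform three pulses each, so that their hubs have the colors in the left column below. In between, perform the following swaps, where $w$, $y_j$ and $F$ refer to the first arm.

| other three hubs | swaps |
|---|---|
| orange | raise $F$ to 31, then $w\to z$ |
| blue | $z\to s$, then $y_9\to w$, using $\omega(w)=112>111$ |
| orange | $w\to z$, then lower $F$ to 0 |
| blue | $z\to w$, then $w\to y_0$, using $\omega(w)=81<84$ |
| orange | $s\to z$ |
| blue | $z\to w$ |

All these swaps are profitable by (i)–(iii). When the third pulses are complete, $z$ and $s$ are blue and the phases are $(0,9,6,3)$. After four such rounds, with the roles of the arms rotated, the initial coloring returns. ∎

The cycle is avoided by a fixed priority order on the edges. Root the tree anywhere, and let the *depth* of an edge be the depth of its lower endpoint.

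**Theorem 3.2.** *For every $k\ge2$ and every rooted tree, a sequence that always chooses a profitable swap of maximum depth is finite.*

**Proof.** When an agent arrives at a vertex $v$, let her *level* be the number of children of $v$ that then have her color. The level stays fixed until her next move.

The subtrees of these children were stable before the swap, since their edges are deeper. By Lemma 2.2 they are stable after it. Hence these children keep her color for as long as she stays on $v$.

For a child $w$ of $u$, define the nondecreasing map $\pi_w(\ell)=\lfloor\ell\,\delta_u/\delta_w\rfloor$. Consider an agent who has moved before and now crosses $uw$. Let $\ell_u$ and $\ell_w$ be her levels at the two ends of this move. Let $\varepsilon=1$ if $u$ has a parent of her color, and $\varepsilon=0$ otherwise.

- If she moves down, then $(\ell_u+\varepsilon)/\delta_u<\ell_w/\delta_w$, so $\pi_w(\ell_w)\ge\ell_u+\varepsilon$.
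- If she moves up, then $\ell_w/\delta_w<(\ell_u+\varepsilon)/\delta_u$, so $\ell_u\ge\pi_w(\ell_w)+1-\varepsilon$.

Suppose the sequence is infinite, and let $r$ be a vertex of minimum depth that is touched infinitely often. From some time on, the parent of $r$, if any, is never touched. Some agent then remains in the subtree of $r$ and enters and leaves $r$ infinitely often.

Transform her level by applying the maps $\pi$ along the path from her vertex up to $r$. By the two inequalities, the resulting integer never decreases. For her moves at $r$, the value of $\varepsilon$ is constant. If it is $1$, the integer increases at every departure from $r$. If it is $0$, it increases at every arrival. But it is at most $\delta_r$ whenever she is on $r$, a contradiction. ∎

### 3.2 Number of Swaps

On trees, the sequence from Lemma 2.3 is short, and no agent loses what she gained by moving.

**Theorem 3.3.** *Let $R=\min\{n-2,\binom\Delta2\}$. For every $k\ge2$ and every placement on a tree, some sequence of at most $nR/2$ profitable swaps ends in an LSE. In this sequence each agent moves at most $R$ times, and her final utility exceeds the utility she had just before any of her moves.*

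**Proof.** Take the admissible sequence given by Lemma 2.3, starting without claims. All edges are bridges, so the credited utility of an agent is determined by her own claims. It is constant while she stays and never exceeds her true utility. Each of her moves raises it above her true utility before that move. This proves the last assertion, and shows that her credited utility strictly increases with each move.

After a move to $v$, it equals $j/\delta_v$ with $1\le j\le\delta_v-1$, because her swap partner has another color. The number of such values is at most $\sum_v(\delta_v-1)=n-2$, and also at most $\sum_{d\le\Delta}(d-1)=\binom\Delta2$. Each swap moves two agents. ∎

On almost regular graphs, one swap per edge suffices [4]. Trees can require many more.

**Theorem 3.4.** *There are arbitrarily large trees with $\Delta=\Theta(n^{1/3})$, and placements of seven types on them, from which every sequence of profitable swaps ending in an LSE has length $\Omega(n\Delta^2)=\Omega(n^{5/3})$.*

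**Proof.** The colors are $a_0,a_1,a_2,b_0,b_1,b_2$ and gray. Fix a large integer $Q$.

*The tree.* Its *skeleton* consists of a path $x_1,\dots,x_L$ and six complete $Q$-ary trees $S_0,S_1,S_2,T_0,T_1,T_2$ of depth 3, each with $N=\Theta(Q^3)$ vertices. The roots of the $S_j$ are adjacent to $x_1$, and the roots of the $T_j$ are adjacent to $x_L$.

Each skeleton vertex has a *height*. At depth $i$ it is $(4-i)/20$ in $S_j$ and $(16+i)/20$ in $T_j$. The heights of $x_1$ and $x_L$ are $1/4$ and $3/4$. The heights of $x_2,\dots,x_{L-1}$ are the reduced fractions in $[1/3,2/3]$ with denominator at most $Q$, in increasing order. We omit at most two of them so that 3 divides $L$. By the standard count of Farey fractions, $L=\Theta(Q^2)$.

Path vertices *accept* all six non-gray colors. Vertices of $S_j$ and $T_j$ accept only $a_j$ and $b_j$. Consider a skeleton vertex with $g$ skeleton neighbors and height $p/q$ in lowest terms. Attach to it $20pg$ leaves of each accepted $a$-color and $20(q-p)g$ leaves of each accepted $b$-color. Add gray leaves until its degree is $200qg$. Then $\Delta=\Theta(Q)$ and $n=\Theta(Q^3)$.

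At height $t$, the leaves contribute $t/10$ to the utility of an accepted $a$-agent and $(1-t)/10$ to that of an accepted $b$-agent. Both values are at least $1/200$. Skeleton neighbors contribute at most $1/400$.

*The dynamics.* Initially, fill $S_j$ with color $a_j$ and $T_j$ with color $b_j$, and give $x_i$ the color $a_{i\bmod 3}$. We show that two properties persist.

1. Every agent on the skeleton is accepted by her vertex.
2. Read the color indices of the $a$-agents on the path from $x_1$ to $x_L$, and then those of the $b$-agents from $x_L$ to $x_1$. The result is a cyclic shift of $012012\cdots012$.

Suppose both hold. Then path agents of the same color are at distance at least three. So in a swap within $x_2,\dots,x_{L-1}$, skeleton neighbors contribute nothing to the two agents, before or after.

Across every other skeleton edge the heights differ by at least $1/20$, and the resulting difference of $1/200$ outweighs the skeleton neighbors. Also, nobody gains by moving to a vertex that does not accept her.

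Hence a swap is profitable exactly when it moves an $a$-agent to a greater height and a $b$-agent to a smaller height, and both are accepted there. Such a swap preserves property 1. It leaves the word in property 2 unchanged, except that a swap between $x_1$ and a root moves the last letter to the front.

*The count.* In a reachable LSE, no $a$-agent on $x_i$ is followed by a $b$-agent on $x_{i+1}$. So $x_1$ has some color $b_j$, or $x_L$ has some color $a_j$.

In the first case, stability forces all of $S_j$ to have color $b_j$. In the second, it forces all of $T_j$ to have color $a_j$. Either way, at least $N-L$ agents of one color have crossed the entire path. This takes at least $(N-L)(L-1)=\Omega(Q^5)$ swaps. ∎

## 4 Conclusion and Open Problems

Profitable local swaps can always lead to an equilibrium if degrees differ by at most one along the edges that lie on cycles. The guarantee is lost at a difference of two. On trees the order of the swaps matters: a bad order cycles, while a good one moves each agent only $O(\Delta^2)$ times.

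Several questions remain. The look-ahead in Lemma 2.3 may discard much work, and we do not know whether a path to an LSE on a tree can be found in polynomial time. For trees, the worst-case length of a shortest such path lies between $\Omega(n^{5/3})$ and $O(n^2)$. For general graphs with cycle gap one, the weights in Lemma 2.1 can be exponentially far apart, and we have no polynomial bound. Finally, Theorem 2.7 uses a third color, and we leave open whether two-type games on graphs with a single cycle are weakly acyclic.
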